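# How Many Draws Is a Differentially Private Posterior Good For?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private Bayesian inference comes in two forms. One publishes samples from the posterior [11, 21]. The other publishes a distribution, which can then be sampled at will [13, 22]. The paper [1] takes the second form for the Dirichlet-multinomial model and measures error in Hellinger distance, partly because that distance bounds the advantage of a distinguishing adversary.

We ask about the advantage itself. How many independent draws can be taken from a privately released posterior before they can be told from draws of the true one?

For $n$ records spread evenly over $k$ categories, the answer has order
$$\frac{n\epsilon^2}{k^{3/2}}+\epsilon\sqrt{\frac nk}$$
whenever $n\epsilon^2\ge k^{1+\Omega(1)}$. Hellinger distance can certify only $n\epsilon^2/k^2$ draws. Laplace noise attains the first term, and no mechanism that outputs a Dirichlet distribution does better. A new mechanism, built from Gamma densities with complex shape parameters, attains the second. The matching lower bound holds for arbitrary output distributions, and it gives a polynomial separation between publishing a distribution and publishing samples. We also prove bounds for individual unbalanced datasets, tight up to logarithmic factors.

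## KEYWORDS

Differential privacy, Bayesian inference, posterior sampling, total variation distance

## 1 INTRODUCTION

A posterior is usually consumed through draws: Monte Carlo estimates, credible intervals and synthetic datasets are all computed this way. If $m$ draws from the released distribution have nearly the joint law of $m$ true posterior draws, every such computation on them behaves as it would without privacy.

The mechanisms of [1] choose one Dirichlet distribution from the set of possible posteriors and aim at a small Hellinger distance. That is sufficient for the guarantee just described. We show that it is far from necessary, and that the best release need not be a Dirichlet distribution.

**Main contributions.** Let $a_1\le\dots\le a_k$ be the parameters of the true posterior.

- We show that the best distinguishing advantage from $m\ge2$ draws is governed by the $m^2$ rarest categories, through
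$$\rho_m=\min\Big\{1,\ \frac m{\epsilon^2}\Big(\sum_{i\le\min(k,m^2)}a_i^{-2}\Big)^{1/2}\Big\}.$$
- We give an $\epsilon$-differentially private mechanism with advantage $O(\rho_m)$ on every dataset when $k$ is polynomial in $m$. For other $k$ it loses at most a factor $O(\log^2k)$ (Theorem 6.3).
- We prove that every $(\epsilon,\delta)$-differentially private mechanism with $\delta\le\epsilon/10$ has advantage $\Omega(\rho_m/\log^4(e/\rho_m))$ near every dataset whose counts are at least $2/\epsilon$. For Dirichlet-valued mechanisms the sum runs over all $k$ categories (Theorem 6.8).
- We deduce the number of usable draws on balanced data up to constant factors (Corollary 7.2).

**Related Work.** Three lines of work are close to ours.

1) *Releasing a posterior.* Zhang et al. [22] and Foulds et al. [13] perturb sufficient statistics, and Bernstein and Sheldon [5] account for this noise during inference. The analyses in [1, 13, 22] bound the error of a realized output. Proposition 7.1 shows that a Hellinger bound of this kind cannot reach our rates, whatever the mechanism.

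2) *Releasing samples.* The privacy of posterior samples is studied in [11, 14, 21, 23]. Private sampling from the data distribution was introduced in [18]. Our joint total variation criterion follows the strong multi-sampling of Cheu and Nayak [8]; see also [3, 9]. A multi-sampler outputs a finite list, whereas we require a distribution from which the draws are independent. To our knowledge, the cost of this requirement has not been determined.

3) *Mixtures of product distributions.* The gain of $\sqrt k$ from averaging over an estimation error also underlies sample amplification [4]. The two branches of our rate parallel the bounds of Diaconis and Freedman [10] and Stam [19] on sampling with and without replacement.

We borrow several tools. Debiasing Laplace noise by $f-b^2f''$ is a deconvolution identity, used for privacy by Calmon et al. [6]. Cancelling real noise with imaginary shifts goes back to Stefanski [20]. Our lower bound uses the private Assouad method [2] and an inner-product statistic familiar from mean testing [7]. The new steps are to make the debiased object a true probability distribution, and to make the test work against every released distribution.

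## 2 PRELIMINARIES

Throughout, $0<\epsilon\le1$ and $k,m\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\mathrm i=\sqrt{-1}$.

**Dirichlet-multinomial Systems.** A dataset $\mathbf x$ consists of $n$ records from $k$ categories. The prior is $\mathsf{DL}(\boldsymbol\alpha)$ with every $\alpha_i\ge1$. The posterior is $\mathsf{BI}(\mathbf x)=\mathsf{DL}(\mathbf a)$, where $a_i$ is $\alpha_i$ plus the count of category $i$. It is the law of a vector of independent $\mathrm{Gamma}(a_i)$ variables divided by its sum.

**Gamma Densities.** For $\operatorname{Re}z>0$ let $\gamma_z(g)=g^{z-1}e^{-g}/\Gamma(z)$ on $g>0$. This function integrates to 1 even when $z$ is complex. Put $\psi'(u)=(\log\Gamma)''(u)=\sum_{j\ge0}(u+j)^{-2}$, the variance of the logarithm of a $\mathrm{Gamma}(u)$ variable. For $u\ge1/2$ and real $v$,
$$\frac1u\le\psi'(u)\le\frac3u,\qquad \frac{\Gamma(u)^2}{|\Gamma(u+\mathrm iv)|^2}=\prod_{j\ge0}\Big(1+\frac{v^2}{(u+j)^2}\Big)\le e^{3v^2/u}.\tag{1}$$

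**Distances.** Hellinger distance is given by $\mathcal H(p,q)^2=1-\int\sqrt{pq}$. Its square is subadditive over products, and total variation satisfies $\mathrm{TV}\le\sqrt2\,\mathcal H$.

**Differential Privacy.**

*Definition 2.1.* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(\mathbf x)\in B]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in B]+\delta$ for all events $B$ and all $\mathbf x,\mathbf x'$ that differ in one record. We omit $\delta$ when it is 0.

**Two Inequalities.** We write $|\cdot|$ for the Euclidean norm. For a random variable or vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

*Fact 2.2 (Rosenthal's inequality; see [17, Theorem 4.1]).* For independent centered random vectors $X_l$ and $q\ge2$,
$$\Big\|\sum_l X_l\Big\|_q\le Cq\Big[\Big(\sum_l\mathbb E|X_l|^2\Big)^{1/2}+\Big(\sum_l\mathbb E|X_l|^q\Big)^{1/q}\Big].$$
In particular, the left side is at most $CqS$ if $|X_l|\le S$ for all $l$ and $\sum_l\mathbb E|X_l|^2\le S^2$.

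*Fact 2.3 ([16, Lemma 5.5(a)]).* A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation.

## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

We allow a mechanism to output any probability distribution $Q$ on the simplex. Privacy applies to the whole of $Q$.

*Definition 3.1.* The *$m$-draw advantage* of $\mathcal M$ at $\mathbf x$ is
$$\mathsf{Adv}_m(\mathcal M,\mathbf x)=\mathrm{TV}\Big(\mathbb E_{Q\sim\mathcal M(\mathbf x)}\big[Q^{\otimes m}\big],\ \mathsf{BI}(\mathbf x)^{\otimes m}\Big).$$

Thus the mechanism runs once, and $m$ independent draws are taken from its output. An adversary who knows $\mathbf x$ sees the draws and tries to tell them from true ones. Three facts motivate the definition.

- For any analysis that accesses the release through $m$ draws, the law of the result is within $\mathsf{Adv}_m$ of its non-private law. Probabilities here include the coins of the mechanism.
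- The guarantee holds for any fixed $m$ among arbitrarily many draws, and the sampler keeps no record of earlier ones.
- It refines the criterion of [1], since convexity and subadditivity give
$$\mathsf{Adv}_m(\mathcal M,\mathbf x)\le\sqrt{2m\,\mathbb E\,\mathcal H(\mathcal M(\mathbf x),\mathsf{BI}(\mathbf x))^2}.\tag{2}$$

When analyzing a dataset we relabel the categories so that $a_1\le\dots\le a_k$. The mechanisms do not know this order. Put $w_i=1/(\epsilon^2a_i)$ and
$$\rho_m(\mathbf x)=\min\Big\{1,\ m\Big(\sum_{i\le\min(k,m^2)}w_i^2\Big)^{1/2}\Big\},\qquad \bar\rho_m(\mathbf x)=\min\Big\{1,\ m\Big(\sum_{i\le k}w_i^2\Big)^{1/2}\Big\}.$$

A mechanism can hard-code one posterior, so lower bounds must refer to a neighborhood. Let $\mathcal N(\mathbf x)$ be the set of datasets of size $n$ in which every count is within $1/\epsilon$ of its value in $\mathbf x$. If all counts of $\mathbf x$ are at least $2/\epsilon$, then on $\mathcal N(\mathbf x)$ both $\rho_m$ and $\bar\rho_m$ stay within a factor 2 of their values at $\mathbf x$.

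## 4 MECHANISM PROPOSITION

Let $b=3/\epsilon$, and let $Z_0,\dots,Z_k$ be independent centered Laplace variables of scale $b$. Put $y_i=a_i+Z_i$ for $1\le i\le k$.

### 4.1 Baseline Mechanism

The Laplace mechanism outputs
$$\mathcal M_L(\mathbf x)=\mathsf{DL}\big(\max(y_1,1),\dots,\max(y_k,1)\big).$$
Unlike the versions in [1], it perturbs all $k$ counts and does not round down. Our analysis needs the errors to be independent and centered.

### 4.2 $\mathcal M_P$: Debiased Particle Mechanism

Draws from $\mathcal M_L(\mathbf x)$ share the same noise. This creates a small correlation in each of the $k$ coordinates, and an adversary can add these up. Our mechanism builds $N$ points, called particles, of which any $m$ distinct ones are almost free of this correlation outside the rarest categories. It releases the uniform distribution on the particles. The dependence between draws is then concentrated in the rare event that a particle is drawn twice.

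For an integer $r\ge1$, take the central difference weights
$$\kappa_j=\frac{2(-1)^{j+1}(r!)^2}{j^2(r-j)!\,(r+j)!},\qquad 1\le j\le r.$$
Since $|\kappa_j|\le2/j^2$, we have $\sum_j|\kappa_j|<4$. Define the operator
$$(Df)(y)=f(y)+\frac1{64}\sum_{j=1}^r\kappa_j\big[f(y+8\mathrm ibj)+f(y-8\mathrm ibj)-2f(y)\big].$$
Let $K_y^N$ be the function on $(0,\infty)^N$ obtained by applying $D$ to $z\mapsto\gamma_z^{\otimes N}$ at the point $y$. For a threshold $\tau$, put
$$J^N_{y,\tau}=\begin{cases}K^N_y& \text{if }y\ge\tau,\\ \gamma_{\max(y,1)}^{\otimes N}&\text{if }y<\tau.\end{cases}$$

*Definition 4.1.* The mechanism $\mathcal M_P$ takes $m$ as a parameter and sets $r=\lceil\log k/(2\log m)\rceil$. If $k\le m^2$, it runs $\mathcal M_L$. Otherwise it proceeds as follows.

1. Let $a_*$ be the $(m^2+1)$-th smallest posterior parameter. Set $\tau=(a_*+Z_0)/4$ and $N=\lfloor\tau/(200b^2r^2)\rfloor$. If $N<m$, output the prior.
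2. Draw a $k\times N$ array with independent rows, row $i$ having density $J^N_{y_i,\tau}$.
3. Divide each column by its sum, and output the uniform distribution on the $N$ resulting points.

## 5 PRIVACY PROOF

We first check that step 2 samples from a probability distribution. Privacy then follows by post-processing.

### 5.1 Positivity Property of $\mathcal M_P$

**Lemma 5.1.** *If $y\ge200b^2r^2N$, then $K_y^N$ is a probability density with $\frac58\gamma_y^{\otimes N}\le K_y^N\le\frac{11}8\gamma_y^{\otimes N}$. Any $m\le N$ of its coordinates have joint density $K_y^m$.*

*Proof.* The complex terms occur in conjugate pairs, so $K_y^N$ is real. For $|v|\le8br$, (1) gives the pointwise bound
$$|\gamma_{y+\mathrm iv}^{\otimes N}|\le e^{3Nv^2/(2y)}\gamma_y^{\otimes N}\le2\gamma_y^{\otimes N}.$$
Hence $|K_y^N-\gamma_y^{\otimes N}|\le\frac{4\cdot6}{64}\gamma_y^{\otimes N}$. Every $\gamma_z$ integrates to 1, which gives both the total mass and the marginals. □

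In particular, each row can be generated by rejection sampling with a constant expected number of trials.

### 5.2 $\epsilon$-Differential Privacy

**Lemma 5.2.** *$\mathcal M_L$ and $\mathcal M_P$ are $\epsilon$-differentially private.*

*Proof.* Replacing a record changes at most two of the $a_i$, each by 1, and it changes an order statistic by at most 1. So $(\mathbf a,a_*)$ has $\ell_1$-sensitivity at most 3, and adding Laplace noise of scale $3/\epsilon$ is $\epsilon$-differentially private [12]. Both mechanisms use the data only through these noisy values. □

## 6 ACCURACY ANALYSIS

### 6.1 Accuracy Bound for One Category

Let $Z$ be centered Laplace of scale $b$. Every polynomial $f$ of degree at most $2r+1$ satisfies
$$\mathbb E\,(Df)(Z)=f(0).\tag{3}$$
To see this, fix a complex $\zeta$. The expression $[f(y+j\zeta)+f(y-j\zeta)-2f(y)]/j^2$ is a polynomial in $j^2$ of degree below $r$, with constant term $\zeta^2f''(y)$. The numbers $j^2\kappa_j$ are the Lagrange weights that recover this constant term from the values at $j=1,\dots,r$. Taking $\zeta=8\mathrm ib$ gives $Df=f-b^2f''$. Now (3) follows because $\mathbb EZ^l$ equals $l!\,b^l$ for even $l$ and 0 for odd $l$.

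For $a\ge1$ and $200b^2r^2m\le\tau\le\infty$, let $\nu_{a,\tau}=\mathbb E\,J^m_{a+Z,\tau}$. This is the law of $m$ distinct entries of one row, averaged over its noise.

**Lemma 6.1.** *Let $w=1/(\epsilon^2a)$ and $C_1=6\cdot10^6$.*

1. *We always have $\mathcal H(\nu_{a,\tau},\gamma_a^{\otimes m})\le C_1r^2mw$.*
2. *If $\tau\le a/2$, then $\mathcal H(\nu_{a,\tau},\gamma_a^{\otimes m})\le(C_1r^2mw)^{r+1}$.*

*Proof.* Put $T=\frac14\sqrt{a/m}\le a/4$ and $\vartheta=(64rb/T)^2$. Then $10\vartheta\le C_1r^2mw$. Both claims are trivial if $\vartheta\ge1$, so assume $T>64rb$.

*Taylor expansion.* Regard $F(z)=\gamma_{a+z}^{\otimes m}/\gamma_a^{\otimes m}$ as an element of complex $L^2(\gamma_a^{\otimes m})$, with norm $\|\cdot\|$. It is analytic for $\operatorname{Re}z>-a/2$. For $z=u+\mathrm iv$ with $|z|\le T$, (1) gives
$$\|F(z)\|^2=\Big[\frac{\Gamma(a+2u)\Gamma(a)}{\Gamma(a+u)^2}\cdot\frac{\Gamma(a+u)^2}{|\Gamma(a+z)|^2}\Big]^m\le e^{6m|z|^2/a}\le4.$$
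By Cauchy's estimate, the $l$-th Taylor coefficient of $F$ at 0 has norm at most $2T^{-l}$. Let $F_s$ be the Taylor polynomial of degree $2s+1$. Then $F_s(0)=1$, and
$$\|F(z)-F_s(z)\|\le4(|z|/T)^{2s+2}\quad\text{for }|z|\le T/2.\tag{4}$$

*Averaging over the noise.* Let $s\in\{0,r\}$, let $D_0$ be the identity, and let $D_r=D$. In both cases $\mathbb E(D_sF_s)(Z)=1$, by $\mathbb EZ=0$ or by (3).

Put $R=|Z|+8rb$. The value $(D_sf)(Z)$ combines values of $f$ at points of modulus at most $R$, with weights of total absolute value at most 2. Let $E$ be the event $|Z|\le T/4$.

- On $E$ we have $R\le T/2$, so (4) gives $\|D_s(F-F_s)(Z)\|\le8(R/T)^{2s+2}$.
- Off $E$ we have $4R/T\ge1$, so $\|D_sF_s(Z)\|\le4\sum_{l\le2s+1}(R/T)^l\le8(4R/T)^{2s+2}$.

Since $\|Z\|_q\le qb$ for integers $q\ge1$, we have $\|R\|_{4s+4}\le16rb$. Therefore
$$\big\|\mathbb E[1_E\,D_sF(Z)]-1\big\|\le8\vartheta^{s+1},\qquad \Pr[E^c]^{1/2}\le\vartheta^{s+1},\tag{5}$$
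where the second bound is Markov's inequality for $(4R/T)^{4s+4}$.

*Passing to Hellinger distance.* Let $\Phi\ge0$ be the density of $\mathbb E[1_EJ^m_{a+Z,\tau}]$ relative to $\gamma_a^{\otimes m}$. The rest of $\nu_{a,\tau}$ is a nonnegative measure of mass $\Pr[E^c]$. The triangle inequality and $|\sqrt\Phi-1|\le|\Phi-1|$ give
$$\mathcal H(\nu_{a,\tau},\gamma_a^{\otimes m})\le\Pr[E^c]^{1/2}+\|\Phi-1\|.$$
On $E$ we have $a+Z\ge15a/16\ge\max(1,a/2)$, since $a\ge4T>2$.

If $\tau\le a/2$, then $\Phi=\mathbb E[1_EDF(Z)]$. So (5) with $s=r$ bounds the distance by $9\vartheta^{r+1}$, which proves claim 2.

For general $\tau$,
$$\Phi=\mathbb E[1_EF(Z)]+\mathbb E\big[1_E1_{\{a+Z\ge\tau\}}(D-D_0)F(Z)\big].$$
The operator $D-D_0$ annihilates $F_0$, and its weights have total absolute value at most $1/4$. By (4), the second term has norm at most $\mathbb E(R/T)^2\le\vartheta$. Together with (5) for $s=0$, this bounds the distance by $10\vartheta$, which proves claim 1. □

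### 6.2 Accuracy Bound for Laplace Mechanism

**Theorem 6.2.** *For every dataset, $\mathsf{Adv}_m(\mathcal M_L,\mathbf x)\le C\bar\rho_m(\mathbf x)$.*

*Proof.* Averaged over the noise, the $m$ draws are the normalized columns of an array with independent rows of laws $\nu_{a_i,\infty}$. True draws arise in the same way from rows of laws $\gamma_{a_i}^{\otimes m}$. Apply Lemma 6.1(1) with $r=1$, then subadditivity and $\mathrm{TV}\le\sqrt2\,\mathcal H$. □

### 6.3 Accuracy Bound for $\mathcal M_P$

**Theorem 6.3.** *For every dataset,*
$$\mathsf{Adv}_m(\mathcal M_P,\mathbf x)\le C\Big\lceil\frac{\log k}{2\log m}\Big\rceil^2\rho_m(\mathbf x).$$

*Proof.* For $k\le m^2$ this is Theorem 6.2. Let $k>m^2$ and write $\rho=\rho_m(\mathbf x)$. We may assume $C_1r^2\rho<1$. The $m^2$ largest weights are all at least $w_*=1/(\epsilon^2a_*)$, so $m^2w_*\le\rho$.

The event $|Z_0|>a_*/2$ has probability $e^{-a_*/(2b)}\le2b/a_*\le6w_*\le2\rho$. Fix $Z_0$ outside this event. Then $a_*/8\le\tau\le a_*/2$, and
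$$\frac{\tau}{200b^2r^2}\ge\frac{m^2}{14400\,r^2\rho}\ge m^2.$$
In particular $N\ge m$.

Drawing from the output means choosing $m$ uniform column indices, independently of the array. Two of them coincide with probability at most $m^2/(2N)\le Cr^2\rho$.

Fix distinct indices. By Lemma 5.1, the selected subarray has independent rows of laws $\nu_{a_i,\tau}$. Use Lemma 6.1(1) for $i\le m^2$ and Lemma 6.1(2) for $i>m^2$. The squared Hellinger distance from the true array is then at most
$$(C_1r^2\rho)^2+k\,(C_1r^2\rho/m)^{2r+2}\le2(C_1r^2\rho)^2,$$
because $k\le m^{2r}$. The resulting total variation distance and the probabilities of the two excluded events are each at most $Cr^2\rho$. □

### 6.4 Accuracy Limit for Every Private Mechanism

The argument has two halves. Privacy forces certain means under $Q$ to be wrong (Lemmas 6.4 and 6.5). Wrong means can be detected from $m$ draws, whatever else $Q$ looks like (Lemmas 6.6 and 6.7).

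Assume $\delta\le\epsilon/10$, and fix $\mathbf x$ with all counts at least $2/\epsilon$. Let $h=\lfloor1/\epsilon\rfloor$ and $1\le d\le k/2$. For each $j\le d$, mark $h$ records of category $2j$. For $\sigma\in\{0,1\}^d$, obtain $\mathbf x^\sigma\in\mathcal N(\mathbf x)$ by moving the $j$-th marked group to category $2j-1$ whenever $\sigma_j=1$. Put $\omega_j=\min(1,w_{2j-1})$.

**Lemma 6.4.** *There are functions $\xi_1,\dots,\xi_d$ from the simplex to $\{0,1\}$ that are independent under every Dirichlet distribution, and numbers $g_j\ge\sqrt{\omega_j}/25$, such that $\xi_j$ has mean $\frac12+\sigma_jg_j$ under $\mathsf{BI}(\mathbf x^\sigma)$.*

*Proof.* Let $\chi_j$ be the median of $Y=\log(\theta_{2j-1}/\theta_{2j})$ under $\mathsf{BI}(\mathbf x)$, and let $\xi_j$ indicate $\theta_{2j-1}>e^{\chi_j}\theta_{2j}$. Independence follows from the Gamma representation.

Write $a=a_{2j-1}$ and $a'=a_{2j}$. With parameters $(a+s,a'-s)$, where $0\le s\le h$, the variable $Y$ has a log-concave density proportional to $e^{(a+s)y}(1+e^y)^{-a-a'}$. Its variance is at least $\psi'(a+s)\ge1/(2a)$. By Fact 2.3, the density is at most $M=\sqrt{2a}$.

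Let $p(s)=\Pr_s[Y>\chi_j]$. The conditional densities on the two sides of $\chi_j$ are at most $M/p$ and $M/(1-p)$. Hence
$$\frac{d}{ds}\log\frac p{1-p}=\mathbb E_s[Y\mid Y>\chi_j]-\mathbb E_s[Y\mid Y\le\chi_j]\ge\frac p{2M}+\frac{1-p}{2M}=\frac1{2M}.$$
Since $h\ge1/(2\epsilon)$, the log-odds at $s=h$ is at least $\sqrt{\omega_j}/6$. So $g_j=p(h)-\frac12\ge\frac12\tanh(\sqrt{\omega_j}/12)\ge\sqrt{\omega_j}/25$. □

**Lemma 6.5.** *Let $\sigma$ be uniform, and let $\hat\sigma$ be computed from an $(\epsilon,\delta)$-differentially private output on $\mathbf x^\sigma$. Then $\Pr[\hat\sigma_j\ne\sigma_j]\ge1/5$ for each $j$. For any weights $\lambda_j\ge0$, the wrong coordinates carry at least a tenth of the total weight with probability at least $1/10$.*

*Proof.* Fix the other bits, and let $e_0,e_1$ be the error probabilities for $\sigma_j=0,1$. The two datasets differ in $h$ records. Group privacy gives $1-e_1\le e\cdot e_0+\delta'$ and the same inequality with $e_0,e_1$ exchanged, where
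$$\delta'=\delta\,\frac{e^{h\epsilon}-1}{e^\epsilon-1}\le0.18.$$
So $(e_0+e_1)/2\ge0.82/(1+e)>1/5$. The weighted fraction of errors lies in $[0,1]$ and has mean at least $1/5$, which gives the second claim. □

We now define the test. Let $\ell=\lfloor m/2\rfloor$, let $U$ be a bounded map from the simplex to $\mathbb R^d$, and let $t>0$. For independent draws $\theta^{(1)},\dots,\theta^{(2\ell)}$ from a fixed distribution $Q$, put
$$W=\Big\langle\sum_{l\le\ell}U(\theta^{(l)}),\ \sum_{l>\ell}U(\theta^{(l)})\Big\rangle,\qquad V(Q)=\|W\|_2.$$
Then $\mathbb E_QW=\ell^2|\mathbb E_QU|^2\ge0$, so the biases of different outputs $Q$ cannot cancel. However, $Q$ could carry this expectation on a rare event, as $\mathcal M_P$ does. The next lemma limits how far that can go.

**Lemma 6.6.** *There is an absolute constant $C_0\ge1$ such that*
$$\|W\|_q\le C_0q^2\,(V(Q)+t)\quad\text{for all }q\ge2\tag{6}$$
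*in each of the following cases.*

*(a) We have $|U|^2\le t$ everywhere, and $Q$ is arbitrary.*

*(b) The coordinates of $U$ are independent under $Q$, with $U_j^2\le\omega_j$ and $\ell|\omega|\le t$.*

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $U$. Let $A,B$ be the two sums in $W$ after centering. Write $V=V(Q)$ and $S=V+t$. Then
$$W=\ell^2|\mu|^2+\ell\langle\mu,A\rangle+\ell\langle\mu,B\rangle+\langle A,B\rangle,$$
$$V^2=\ell^4|\mu|^4+2\ell^3\mu^\top\Sigma\mu+\ell^2\operatorname{tr}\Sigma^2.$$
The constant term of $W$ is at most $V$. We bound the other terms.

(a) Let $X,X'$ be independent copies of $U-\mu$, so $|X|^2\le4t$. The summands of $\ell\langle\mu,A\rangle$ have total variance at most $V^2$ and size at most $2\sqrt{Vt}\le S$. By Fact 2.2, each linear term has $L^q$ norm at most $CqS$.

For the last term, Fact 2.2 applied conditionally on $B$ gives
$$\|\langle A,B\rangle\|_q\le Cq\Big[\big\|(\ell\Sigma)^{1/2}B\big\|_q+\big(\ell\,\mathbb E|\langle X,B\rangle|^q\big)^{1/q}\Big].$$
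The operator norm of $\ell\Sigma$ is at most $V$. Hence
$$\ell X^\top\Sigma X\le4Vt\le S^2,\qquad \ell\,\mathbb E[\ell X^\top\Sigma X]=\ell^2\,\mathbb E\langle X,X'\rangle^2=\ell^2\operatorname{tr}\Sigma^2\le S^2.\tag{7}$$
By (7) and Fact 2.2, the first term in the bracket is at most $CqS$. For the second, apply Fact 2.2 conditionally on $X$, and use (7) and $|\langle X,X'\rangle|\le4t$:
$$\ell\,\mathbb E|\langle X,B\rangle|^q\le(Cq)^q\Big[\ell\,\mathbb E(\ell X^\top\Sigma X)^{q/2}+\ell^2\,\mathbb E|\langle X,X'\rangle|^q\Big]\le(Cq)^q\big[S^q+(4S)^q\big].$$
Thus $\|\langle A,B\rangle\|_q\le Cq^2S$.

(b) For a fixed vector $z$, Hoeffding's inequality [15] gives
$$\|\langle z,A\rangle\|_q\le C\Big(q\ell\sum_j\omega_jz_j^2\Big)^{1/2}.$$
Taking $z=\ell\mu$ bounds each linear term by $C\sqrt{qtV}$. Taking $z=B$ conditionally, and using $\|B_j^2\|_{q/2}\le Cq\ell\omega_j$ with Minkowski's inequality, bounds the last term by $Cq\ell|\omega|\le Cqt$. □

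**Lemma 6.7.** *Let $P$ satisfy (6), $\mathbb E_PU=0$ and $V(P)\le t$. Let $Q$ be a random distribution that always satisfies (6). Suppose $\mathrm{TV}(\mathbb E\,Q^{\otimes m},P^{\otimes m})\le\eta$, where $0<\eta\le c$. Then, with probability at least $0.95$,*
$$\ell^2|\mathbb E_QU|^2\le C\,t\,\eta\log^4(1/\eta).$$

*Proof.* Let $L=\log(1/\eta)\ge2$. Suppose a distribution satisfies (6) and has $V+t\le M$. With $t'=eC_0L^2M$, its $L$-th moment gives
$$\Pr[|W|>t']\le\eta,\qquad \mathbb E\big[|W|\,1_{\{|W|>t'\}}\big]\le t'\eta.\tag{8}$$
In particular, $\Pr_P[|W|>t_1]\le\eta$ for $t_1=2eC_0L^2t$.

Call $Q$ *wild* if $V(Q)>2t_1$, and *tame* otherwise. For wild $Q$, (6) gives $\|W\|_4\le32C_0\|W\|_2$. The Paley–Zygmund inequality for $W^2$ then gives $\Pr_Q[|W|>t_1]\ge c_0$, with $c_0>0$ absolute. Under $\mathbb E\,Q^{\otimes m}$, the event $|W|>t_1$ has probability at most $2\eta$. Hence $\Pr[Q\text{ is wild}]\le2\eta/c_0$.

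Let $t_2=3eC_0L^2t_1$, and let $\widetilde W$ be $W$ clipped to $[-t_2,t_2]$. By (8), every tame $Q$, including $P$, satisfies
$$\big|\mathbb E_Q\widetilde W-\ell^2|\mathbb E_QU|^2\big|\le t_2\eta.$$
The total variation hypothesis gives $\mathbb E\,\mathbb E_Q\widetilde W\le\mathbb E_P\widetilde W+2t_2\eta\le3t_2\eta$. For wild $Q$ we still have $\mathbb E_Q\widetilde W\ge-t_2$. Therefore
$$\mathbb E\big[\ell^2|\mathbb E_QU|^2\,1_{\{Q\text{ tame}\}}\big]\le(4+2/c_0)\,t_2\eta\le Ct\eta L^4.$$
Markov's inequality and the bound on the probability of wild outputs finish the proof. □

**Theorem 6.8.** *Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon/10$, and let all counts of $\mathbf x$ be at least $2/\epsilon$. Then, with $\rho=\rho_m(\mathbf x)$,*
$$\max_{\mathbf x'\in\mathcal N(\mathbf x)}\mathsf{Adv}_m(\mathcal M,\mathbf x')\ge\frac{c\,\rho}{\log^4(e/\rho)}.$$
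*If $\mathcal M$ always outputs a Dirichlet distribution, the same holds with $\rho=\bar\rho_m(\mathbf x)$.*

*Proof.* Take $d=\min(\lfloor k/2\rfloor,\ell^2)$ in the general case and $d=\lfloor k/2\rfloor$ in the Dirichlet case. Let $k'$ be the number of terms in the sum defining $\rho$. Then $k'/9\le d\le k'/2$. Since the weights are nonincreasing,
$$|\omega|^2\ge\frac12\sum_{i\le2d}\min(1,w_i)^2\ge\frac19\sum_{i\le k'}\min(1,w_i)^2.$$
Put $t=\ell|\omega|$. As $\ell\ge m/3$, we get $t\ge\rho/9$.

Given the output $Q$, guess $\hat\sigma_j=1$ exactly when $\mathbb E_Q\xi_j>\frac12+\frac{g_j}2$. A wrong guess means that $\mathbb E_Q\xi_j$ differs from $\frac12+\sigma_jg_j$ by at least $g_j/2$. Apply Lemma 6.5 with $\lambda_j=\omega_j^2$, and fix a value of $\sigma$ for which its conclusion holds. Define
$$U_j=\sqrt{\omega_j}\,\big(\xi_j-\tfrac12-\sigma_jg_j\big).$$
By Lemma 6.4, with probability at least $1/10$ over $Q\sim\mathcal M(\mathbf x^\sigma)$,
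$$\ell^2|\mathbb E_QU|^2\ge t^2/25000.\tag{9}$$

Under $P=\mathsf{BI}(\mathbf x^\sigma)$ the $U_j$ are independent and centered, so $V(P)\le\ell|\omega|=t$. In the general case,
$$|U|^2\le\sum_j\omega_j\le\sqrt d\,|\omega|\le t,$$
so Lemma 6.6(a) applies to every distribution. This is the step that restricts the test to about $m^2$ categories. In the Dirichlet case, Lemma 6.6(b) applies to $P$ and to every output.

Let $\eta>0$ be any upper bound on $\mathsf{Adv}_m(\mathcal M,\mathbf x^\sigma)$. If $\eta$ exceeds the constant in Lemma 6.7, it satisfies the claimed bound. Otherwise the event of that lemma intersects the event (9), and so
$$\rho\le9t\le C\eta\log^4(1/\eta).$$
This gives $\rho\le C\sqrt\eta$, hence $\log(1/\eta)\le C\log(e/\rho)$. Substituting back yields $\eta\ge c\rho/\log^4(e/\rho)$. □

## 7 THEORETICAL EVALUATIONS

### 7.1 Comparison with Hellinger Accuracy and with Sampling

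The same lemmas give two benchmarks.

**Proposition 7.1.** *Let $\mathbf x$ and $\delta$ be as in Theorem 6.8, and let $0<\eta\le1/10$.*

1. *Every $(\epsilon,\delta)$-differentially private mechanism has expected squared Hellinger error at least $c\min(1,\sum_iw_i)$ somewhere on $\mathcal N(\mathbf x)$.*
2. *There is an $\epsilon$-differentially private list of $m$ points whose law is within total variation $\eta$ of $\mathsf{BI}(\mathbf x)^{\otimes m}$ whenever $mw_1\le c/\log^2(k/\eta)$.*
3. *Any $(\epsilon,\delta)$-differentially private list with this accuracy throughout $\mathcal N(\mathbf x)$ has $m\min(1,w_1)\le C$.*

*Proof.* (1) Take $d=\lfloor k/2\rfloor$, and let $\hat\sigma$ minimize $\mathcal H(Q,\mathsf{BI}(\mathbf x^{\hat\sigma}))$. The triangle inequality and data processing through the bits $\xi_j$ give
$$4\mathcal H(Q,\mathsf{BI}(\mathbf x^\sigma))^2\ge\mathcal H(\mathsf{BI}(\mathbf x^{\hat\sigma}),\mathsf{BI}(\mathbf x^\sigma))^2\ge1-\prod_{j:\hat\sigma_j\ne\sigma_j}(1-g_j^2/2).$$
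Apply Lemma 6.5 with $\lambda_j=\omega_j$, and note that $\sum_j\omega_j\ge\frac13\sum_i\min(1,w_i)$.

(2) Run step 2 of Definition 4.1 with $N=m$, $r=\lceil\log(k/\eta)\rceil$ and $\tau=200b^2r^2m$. Output the normalized columns as a list. For small enough $c$, we have $C_1r^2mw_1\le1/e$ and $\tau\le a_1/2$. Lemma 6.1(2) bounds the error by $\sqrt{2k}\,e^{-r-1}\le\eta$.

(3) Take $d=1$, and guess $\sigma_1$ by comparing the average of $\xi_1$ over the list with $\frac12+\frac{g_1}2$. By Hoeffding's inequality, the guess errs with probability at most $\eta+e^{-mg_1^2/2}$. By Lemma 6.5 this is at least $1/5$, so $m\omega_1\le C$. □

### 7.2 Balanced Datasets

Take the prior $\mathsf{DL}(1,\dots,1)$, and call a dataset *balanced* if every count lies in $[n/(2k),2n/k]$. This includes the evenly split data in the experiments of [1]. Put $\Lambda=n\epsilon^2/k$.

**Corollary 7.2.** *Fix $p\ge1$ and a tolerance $\eta>0$ below a sufficiently small absolute constant. Let $0\le\delta\le\epsilon/10$ and $k\le\Lambda^p$, with $\Lambda$ sufficiently large. The largest $m$ for which error $\eta$ is achievable on all balanced datasets is as follows, up to additive constants. The implied constants depend only on $p$ and $\eta$.*

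| Release | Number of draws |
|---|---|
| Any distribution, certified through (2) | $O(\Lambda/k)$ |
| A Dirichlet distribution | $\Theta(\Lambda/\sqrt k)$ |
| Any distribution | $\Theta(\Lambda/\sqrt k+\sqrt\Lambda)$ |
| A list of samples | between $\Omega(\Lambda/\log^2k)$ and $O(\Lambda)$ |

*Proof.* On balanced data every $w_i$ has order $1/\Lambda$. Hence
$$\rho_m\asymp\min\Big\{1,\frac{m\min(m,\sqrt k)}\Lambda\Big\},\qquad\bar\rho_m\asymp\min\Big\{1,\frac{m\sqrt k}\Lambda\Big\}.$$
For the impossibility claims, choose $\mathbf x$ with counts as equal as possible. For large $\Lambda$, its counts exceed $2/\epsilon$ and all of $\mathcal N(\mathbf x)$ is balanced. Theorem 6.8 gives an advantage bounded below by an absolute constant once $\rho_m=1$, or once $\bar\rho_m=1$ for Dirichlet outputs. The first and last rows follow from Proposition 7.1.

Theorem 6.2 achieves $m=\Omega(\Lambda/\sqrt k)$. Finally, take $m$ to be a small constant multiple of $\sqrt\Lambda$. For large $\Lambda$ we have $m\ge\Lambda^{1/4}$, so $r\le\lceil2p\rceil$, and Theorem 6.3 gives advantage at most $\eta$. □

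Two sample sizes illustrate the table. At $n\epsilon^2=k^2$, every private release has Hellinger error bounded away from zero on some balanced dataset, yet the Laplace posterior is good for order $\sqrt k$ draws. At $n\epsilon^2=k^{3/2}$, private Dirichlet-valued mechanisms, the class considered in [1], are good for only $O(1)$ draws. The optimal distribution is then good for order $k^{1/4}$ draws, and a list can hold $k^{1/2}$ up to logarithmic factors.

### 7.3 Limitations

We have not determined whether the factor $\log^4(e/\rho)$ in Theorem 6.8 is necessary, or the best logarithmic factor in Theorem 6.3 when $k$ is superpolynomial in $m$. Neither affects the orders in Corollary 7.2. Constants are not optimized, and we report no experiments. The guarantees concern access to the release through independent draws. The output of $\mathcal M_P$ may be discrete, in which case it is at Hellinger distance 1 from the true posterior.
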